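\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Rate of Online Covariance Estimation\\ in Nonsmooth Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Roy, Balasubramanian, Davis, Drusvyatskiy, and Na showed that the online batch-means estimator recovers the limiting covariance of averaged nonsmooth stochastic approximation at the rate $n^{-1/8+\varepsilon}$. We give a short, self-contained proof of their theorem. A drift inequality for one Lyapunov function shows that each iterate is the sum of a martingale difference, a telescoping term, and a square-summable remainder. The rate then follows from orthogonality of martingale differences and the Cauchy--Schwarz inequality. The argument needs four moments of the noise instead of eight, bounds the error in Frobenius norm, and reduces the dependence on the localization time from cubic to linear.
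\end{abstract}

\section{Introduction}\label{sec:intro}

Averaged stochastic approximation (SA) is asymptotically normal. For smooth problems this is the theorem of Polyak and Juditsky \cite{PJ}. Davis, Drusvyatskiy, and Jiang \cite{DDJ} proved it for inclusions $0\in F(x)$ in which the set-valued map $F$ is smooth only along a manifold through the solution $x^\star$. That class includes nondegenerate nonlinear programs, $\ell_1$-regularized problems, and constrained games. The algorithms in question have the form
\begin{equation}\label{eq:SA}
x_{k+1}=x_k-\eta_{k+1}G_{\eta_{k+1}}(x_k,\nu_{k+1}),\qquad k\ge 0,
\end{equation}
with a fixed initial point $x_0$, stepsizes $\eta_k$, noise $\nu_k$, and a map $G$ describing, for instance, a projected or proximal step. The average $\bar x_n=\frac1n\sum_{k=1}^n x_k$ satisfies $\sqrt n(\bar x_n-x^\star)\to N(0,\Sigma)$ in distribution, so inference about $x^\star$ calls for an estimate of $\Sigma$.

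Following work of Wu \cite{Wu} and Chen et al.\ \cite{CLTZ}, Zhu, Chen, and Wu \cite{ZCW} proposed an estimate that can be updated online. Take integers $1=a_1<a_2<\cdots$. For $a_m\le i<a_{m+1}$, put $t_i=a_m$ and $l_i=i-t_i+1$. The batch-means estimator is
\begin{equation}\label{eq:est}
\hat\Sigma_n=\frac1L\sum_{i=1}^n\Big(\sum_{k=t_i}^i(x_k-\bar x_n)\Big)\Big(\sum_{k=t_i}^i(x_k-\bar x_n)\Big)^{\top},
\qquad L=\sum_{i=1}^n l_i.
\end{equation}
For smooth, strongly convex problems its error is $O(n^{-1/8+\varepsilon})$ \cite{ZCW}. Jiang et al.\ \cite{J} obtained the same rate in the nonsmooth setting. Their proof unrolls a linearized recursion into matrix products, passes through two auxiliary estimators, and bounds seven groups of error terms with the help of estimates from \cite{ZCW,DDJ}.

We know of no other proof of that theorem. Later work treats smooth problems on Riemannian manifolds, taking moment bounds on the iterates as a hypothesis \cite{GJN}, and Gaussian approximation for nonsmooth SA \cite{CYZ}. Faster rates of covariance estimation have been reported for smooth problems \cite{NH,WZLW}.

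\paragraph{Main Contribution.}
We prove the main theorem of \cite{J} in a slightly stronger form, without using any lemma of \cite{J,ZCW,DDJ}. Three observations shorten the argument.
\begin{enumerate}
\item One Lyapunov function controls the motion both along and toward the manifold $\cM$:
\[
V(x)=\|P_\cM(x)-x^\star\|^4+\dist(x,\cM)^3.
\]
Its drift inequality replaces the three moment recursions and the interpolation argument of \cite[Appendix F]{J}. It also removes the need for eighth moments.
\item The errors due to nonsmoothness, curvature, changing stepsizes, early iterates, and centering at $\bar x_n$ need no individual rates. It suffices that their second moments have a bounded sum, and then one inequality handles them all.
\item The estimator is a Gram matrix whose factor is linear in the iterates. We can therefore compare it with its martingale counterpart in one step, without matrix products.
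\end{enumerate}

Several ingredients are borrowed. The projected, or shadow, sequence and its recursion are due to \cite{DDJ2,DDJ}, and the localization is that of \cite{J}. Summation by parts is a standard way to analyze averaging; see, e.g., \cite{BM}. Splitting a sequence into martingale differences and a telescoping term goes back to Gordin \cite{Go}, and martingale approximation is applied to batch means in \cite{Wu,MNS}. Using a cube to bound a second moment under constant negative drift is a familiar Foster--Lyapunov device \cite{MT}. What we add is the combination described in items 1--3.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the assumptions and the theorem. Section~\ref{sec:hp} removes the stopping time under light-tailed noise, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:main} and~\ref{app:tech} contain the entire proof of the main theorem. Appendix~\ref{app:hp} proves the result of Section~\ref{sec:hp}. Appendix~\ref{app:ex} shows that $C^1$ smoothness would not suffice.

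\section{Notations and preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $B_\delta(x)$ for a closed ball. The letter $C$ denotes a constant that may change between occurrences. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the bounds in the assumptions, including local smoothness bounds, and on the batch parameters. They do not depend on $k$, $n$, or the parameters $k_s,\delta$ introduced below, and they have no further dependence on the dimension $d$.

\paragraph{Smooth manifold.}
Let $\cM\subset\R^d$ be an embedded $C^2$ manifold containing $x^\star$. Denote by $P_\cM$ the nearest-point map, and by $P_y$ the orthogonal projector onto the tangent space $T_\cM(y)$. We use two standard facts, valid for some $\delta_1>0$. First, on $B_{\delta_1}(x^\star)$ the map $P_\cM$ is single-valued and Lipschitz, and $P_y(x-y)=0$ for $y=P_\cM(x)$; see \cite[Lemma 2.1]{LM}. Second, Taylor's theorem for local defining equations of $\cM$ gives
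\begin{equation}\label{eq:geom}
\|P_{y'}-P_y\|_2\lesssim\|y'-y\|,\qquad \|(I-P_{y'})(y'-y)\|\lesssim\|y'-y\|^2
\end{equation}
for $y,y'\in\cM\cap B_{2\delta_1}(x^\star)$. A map on $\cM$ is $C^2$ if it locally has a $C^2$ extension to $\R^d$. Its covariant Jacobian $\nabla_\cM$ is the Jacobian of the extension restricted to the tangent space.

\section{Assumptions and main results}\label{sec:main}

Fix $F\colon\R^d\rightrightarrows\R^d$ and a point $x^\star$ with $0\in F(x^\star)$. We work under the six assumptions of \cite{J}, to which we refer for examples. Remark~\ref{rem:compare} compares the two formulations.

\begin{assumption}[Smooth structure]\label{a:smooth}
There are a $C^2$ manifold $\cM\ni x^\star$ and a constant $\gamma>0$ such that, for $y\in\cM$ near $x^\star$, the map $F_\cM(y):=P_yF(y)$ is single-valued and $C^2$, and
$\langle F_\cM(y),y-x^\star\rangle\ge\gamma\|y-x^\star\|^2$.
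\end{assumption}

The next two assumptions are imposed for all $\eta>0$, all $\nu\in\R^d$, and all $x\in\dom F$ in a fixed neighborhood of $x^\star$.

\begin{assumption}[Steplength]\label{a:step}
$\|G_\eta(x,\nu)\|\le C(1+\|\nu\|)$.
\end{assumption}

\begin{assumption}[Tangent comparison and proximal aiming]\label{a:aim}
There is $\mu>0$ such that, with $y=P_\cM(x)$ and $D=\dist(x,\cM)$,
\begin{align}
\|P_y(G_\eta(x,\nu)-\nu)-F_\cM(y)\|&\le C(1+\|\nu\|)^2(D+\eta),\label{eq:tan}\\
\langle G_\eta(x,\nu)-\nu,\,x-y\rangle&\ge\mu D-(1+\|\nu\|)^2(o(D)+C\eta).\label{eq:aim}
\end{align}
\end{assumption}

Let $\E_k$ denote conditional expectation given $\cF_k=\sigma(x_0,\dots,x_k,\nu_1,\dots,\nu_k)$. Let the columns of $U$ be an orthonormal basis of $T_\cM(x^\star)$.

\begin{assumption}[Stepsize and noise]\label{a:noise}
Each $G_\eta$ is measurable, the iterates lie in $\dom F$, and $\eta_k=\eta_1k^{-\alpha}$ with $\eta_1>0$ and $\alpha\in(\frac12,1)$. Moreover, $\E_k\nu_{k+1}=0$ and $\E_k\|\nu_{k+1}\|^4\le q(x_k)$, where $q$ is bounded on bounded sets.
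\end{assumption}

\begin{assumption}[Noise covariance]\label{a:cov}
We have $\nu_{k+1}=\nu^{(1)}_{k+1}+\nu^{(2)}_{k+1}(x_k)$, where both terms have conditional mean zero and, for a fixed matrix $S$,
\[
\E_k\big[U^\top\nu^{(1)}_{k+1}(\nu^{(1)}_{k+1})^\top U\big]=S,\qquad
\E_k\|\nu^{(2)}_{k+1}(x_k)\|^2\le C\|x_k-x^\star\|^2.
\]
\end{assumption}

\begin{assumption}[Bounded second moments]\label{a:bdd}
$\E\|x_k-x^\star\|^2\le C_{\rm ub}$ for all $k$.
\end{assumption}

The limiting covariance identified in \cite{DDJ} is
\[
\Sigma=UH^{-1}SH^{-\top}U^\top,\qquad H=U^\top\nabla_\cM F_\cM(x^\star)U.
\]
Since the hypotheses on $F$ and $G$ are local, the theorem involves the exit time
\[
\tau_{k_s,\delta}=\inf\{k\ge k_s: x_k\notin B_\delta(x^\star)\}.
\]

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{a:smooth}--\ref{a:bdd} hold. Let $a_m=\lfloor C_0m^\beta\rfloor$ for $m\ge2$, where $C_0\ge1$ and $\beta>\frac1{1-\alpha}$. There is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $1\le k_s\le n$,
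\[
\E\big[\|\hat\Sigma_n-\Sigma\|_F\,\one_{\tau_{k_s,\delta}>n}\big]
\lesssim k_s\Big(n^{\frac{(\alpha-1)\beta+1}{2\beta}}+n^{-\frac1{2\beta}}\Big).
\]
\end{theorem}

For $\beta=\frac2{1-\alpha}$ and $\alpha=\frac12+4\varepsilon$, the right side is of order $k_sn^{-1/8+\varepsilon}$.

\begin{remark}\label{rem:compare}
Theorem~\ref{th:main} implies the bound of \cite[Theorem 3.1]{J}, namely
\begin{equation}\label{eq:orig}
\E\big[\|\hat\Sigma_n-\Sigma\|_2\,\one_{\tau_{k_s,\delta}>n}\big]
\lesssim k_s^3\Big(d\,n^{\frac{(\alpha-1)\beta+1}{\beta}}+\sqrt d\,n^{\frac{(\alpha-1)\beta+1}{2\beta}}+\sqrt d\,n^{-\frac1{2\beta}}\Big).
\end{equation}
Three points about this comparison should be noted.
\begin{enumerate}
\item The arXiv statement of that theorem prints $(\alpha-1)+\beta$ where its proof gives $(\alpha-1)\beta+1$. We prove the latter, stronger version. The printed bound grows with $n$, and follows already from \eqref{eq:B} and Assumption~\ref{a:bdd}.
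\item Assumption 3.1 of \cite{J} is worded for $C^p$ data with $p\ge1$. The proof there uses Lipschitz tangent projectors and a quadratic Taylor remainder for $F_\cM$, and it takes $\delta$ small. We have made $p=2$ and $\delta\le\delta_0$ explicit. Appendix~\ref{app:ex} shows that \eqref{eq:orig} can fail for $p=1$.
\item Here and in \cite{J}, constants depend on moments of $\|\nu_k\|$, which may grow with $d$ in applications. The absence of $d$ from our bound should be read accordingly.
\end{enumerate}
\end{remark}

\paragraph{Proof ideas.}
Take $x^\star=0$. For the linear recursion $x_{k+1}=x_k-\eta(Hx_k+\nu_{k+1})$, solving for the drift term gives
\[
x_k=-H^{-1}\nu_{k+1}+\eta^{-1}H^{-1}(x_k-x_{k+1}).
\]
A batch sum is thus a martingale plus two boundary terms. In general a similar identity holds up to a remainder, whose main part has size $\rho_k$, where $\rho_k^2=\|P_\cM(x_k)\|^4+\dist(x_k,\cM)^2$. The exponents in $V$ are chosen so that $V$ dissipates exactly this quantity:
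\[
\E_kV(x_{k+1})\le V(x_k)-c\,\eta_{k+1}\rho_k^2+C\eta_{k+1}^3.
\]
Dividing by $\eta_{k+1}$ and summing shows that the remainder is square-summable. With $M\asymp n^{1/\beta}$ batches, the boundary terms contribute an error $(Mn^{\alpha-1})^{1/2}$ and everything else contributes $M^{-1/2}$.

\section{High probability guarantee}\label{sec:hp}

Under two further assumptions from \cite{J}, a late exit from $B_\delta(x^\star)$ is very unlikely, and the indicator in Theorem~\ref{th:main} can be dropped.

\begin{assumption}[Global aiming and steplength]\label{a:global}
For all $x,\nu\in\R^d$ and $\eta>0$, with $N=1+\|x-x^\star\|^2+\|\nu\|^2$,
\[
\langle G_\eta(x,\nu)-\nu,\,x-x^\star\rangle\ge\gamma\|x-x^\star\|^2-C\eta N,\qquad \|G_\eta(x,\nu)\|^2\le CN.
\]
\end{assumption}

\begin{assumption}[Light tail]\label{a:tail}
There is $\sigma>0$ with $\mathbb P(\|\nu_{k+1}\|\ge t\mid\cF_k)\le2e^{-2t^2/\sigma^2}$ for all $t>0$.
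\end{assumption}

The following consequence of Theorem~\ref{th:main} recovers \cite[Theorem 4.1]{J}.

\begin{theorem}\label{th:global}
In the setting of Theorem~\ref{th:main}, suppose Assumptions~\ref{a:global} and~\ref{a:tail} also hold. Then for $n\ge2$,
\[
\E\|\hat\Sigma_n-\Sigma\|_F\lesssim(\log n)^2\Big(n^{\frac{(\alpha-1)\beta+1}{2\beta}}+n^{-\frac1{2\beta}}\Big).
\]
\end{theorem}

\section{Conclusion and future work}\label{sec:concl}

In this proof, nonsmoothness affects the batch-means estimator only through a square-summable remainder, which one drift inequality controls. The analysis of the estimator uses nothing about the algorithm beyond the decomposition in Lemma~\ref{lem:dec}. It would be interesting to establish that decomposition for Markovian noise, and to learn whether the faster rates of \cite{NH,WZLW} extend to nonsmooth problems.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

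Translate so that $x^\star=0$. Write $B_\delta=B_\delta(0)$, $\tau=\tau_{k_s,\delta}$, and $\E'Z=\E[Z\one_{\tau>n}]$. For $Z\ge0$ and $k\le n$ we have $\E'Z\le\E[Z\one_{\tau>k}]\le\E Z$; martingale properties are used only after this step. We also use the following inequality for matrices or vectors of equal size:
\begin{equation}\label{eq:gram}
\|(X+Y)(X+Y)^\top-XX^\top\|_F\le2\|X\|_F\|Y\|_F+\|Y\|_F^2.
\end{equation}
We first deduce the theorem from the next lemma and then prove the lemma.

\begin{lemma}\label{lem:dec}
For sufficiently small $\delta_0$ and all $\delta\le\delta_0$, one can write
\begin{equation}\label{eq:dec}
x_k=\xi_k+(u_k-u_{k+1})+r_k,\qquad 1\le k\le n,
\end{equation}
in such a way that:
\begin{enumerate}
\item[(a)] $\xi_k$ is $\cF_{k+1}$-measurable, $\E_k\xi_k=0$, and $\E_k\|\xi_k\|^4\lesssim1$;
\item[(b)] $\E'\|u_k\|^2\lesssim k_sn^\alpha$ for $1\le k\le n+1$;
\item[(c)] $\sum_{k=1}^n\E'\|r_k\|^2\lesssim k_s$;
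\item[(d)] $\sum_{k=1}^n\E'\|\E_k[\xi_k\xi_k^\top]-\Sigma\|_F\lesssim k_sn^{1-\alpha/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $a_M\le n<a_{M+1}$, so that $M\asymp n^{1/\beta}$, and put $\epsilon^2=Mn^{\alpha-1}+M^{-1}$. We must show $\E'\|\hat\Sigma_n-\Sigma\|_F\lesssim k_s\epsilon$. Since $1/\beta<1-\alpha<\alpha$, we have $n^{-\alpha/2}\lesssim\epsilon\lesssim1$.

The points $a_m$ cut $\{1,\dots,n\}$ into $M$ blocks, of lengths $n_m\lesssim M^{\beta-1}\lesssim n/M$. Hence $l_i\lesssim n/M$ and $L\ge\frac12\sum_mn_m^2\ge n^2/(2M)$. The weights
\[
w_k=L^{-1}\,\#\{i\le n: t_i\le k\le i\}
\]
therefore satisfy $\sum_{k=1}^nw_k=1$ and $w_k\lesssim1/n$. For vectors $z_1,\dots,z_n$, let $\cB(z_k)$ be the $d\times n$ matrix with $i$th column $L^{-1/2}\sum_{k=t_i}^iz_k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:B}
\|\cB(z_k)\|_F^2\le\big(\max_{i\le n} l_i\big)\sum_{k=1}^nw_k\|z_k\|^2\lesssim\frac1M\sum_{k=1}^n\|z_k\|^2.
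\end{equation}
By \eqref{eq:est} and \eqref{eq:dec}, $\hat\Sigma_n=(X+Y)(X+Y)^\top$, where
\[
X=\cB(\xi_k),\qquad Y=\cB(u_k-u_{k+1})+\cB(r_k-\bar x_n).
\]

\noindent\textbf{Bound on $Y$:}
Summing \eqref{eq:dec} gives $n\bar x_n=\sum_k\xi_k+u_1-u_{n+1}+\sum_kr_k$. By (a)--(c),
\[
\E'\|n\bar x_n\|^2\lesssim n+k_sn^\alpha+nk_s,
\qquad\text{so}\qquad \sum_{k=1}^n\E'\|r_k-\bar x_n\|^2\lesssim k_s.
\]
The $i$th column of $\cB(u_k-u_{k+1})$ is $L^{-1/2}(u_{t_i}-u_{i+1})$. Thus (b) and \eqref{eq:B} yield
\begin{equation}\label{eq:Y}
\E'\|Y\|_F^2\lesssim\frac{k_sn^{1+\alpha}}L+\frac{k_s}M\lesssim k_s\epsilon^2.
\end{equation}

\noindent\textbf{Bound on $X$:}
The sum $s_k=\sum_{j=t_k}^{k-1}\xi_j$ is $\cF_k$-measurable, and $\E\|s_k\|^2\lesssim n/M$ by (a). Put
\[
Z_k=(s_k+\xi_k)(s_k+\xi_k)^\top-s_ks_k^\top.
\]
The sum $\sum_{k=t_i}^iZ_k$ telescopes to $(\sum_{k=t_i}^i\xi_k)(\sum_{k=t_i}^i\xi_k)^\top$, so $XX^\top=\sum_kw_kZ_k$. By (a) and \eqref{eq:gram},
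\[
\E_kZ_k=\E_k[\xi_k\xi_k^\top],\qquad \E\|Z_k\|_F^2\lesssim\E\|s_k\|^2+1\lesssim n/M.
\]
Taking traces gives $\E\|X\|_F^2=\sum_kw_k\E\|\xi_k\|^2\lesssim1$. The martingale differences $Z_k-\E_kZ_k$ are orthogonal in $L^2$, so by (d),
\begin{equation}\label{eq:X}
\begin{aligned}
\E'\|XX^\top-\Sigma\|_F
&\le\Big(\sum_kw_k^2\,\E\|Z_k\|_F^2\Big)^{1/2}+\sum_kw_k\,\E'\|\E_kZ_k-\Sigma\|_F\\
&\lesssim M^{-1/2}+k_sn^{-\alpha/2}\lesssim k_s\epsilon.
\end{aligned}
\end{equation}

Finally, \eqref{eq:gram}, \eqref{eq:Y}, \eqref{eq:X}, and Cauchy--Schwarz give
\[
\E'\|\hat\Sigma_n-\Sigma\|_F\lesssim k_s\epsilon+\sqrt{k_s}\,\epsilon+k_s\epsilon^2\lesssim k_s\epsilon.\qedhere
\]
\end{proof}

To construct the decomposition, define the shadow sequence by $y_k=P_\cM(x_k)$ if $x_k\in B_{\delta_1}$, and $y_k=0$ otherwise. Set
\[
D_k=\dist(x_k,\cM),\qquad \rho_k=(\|y_k\|^4+D_k^2)^{1/2}.
\]
Since $0\in\cM$, we have $D_k\le\|x_k\|$ and $\|y_k\|\le2\min\{\|x_k\|,\delta_1\}$. Take $\delta_0\le\min\{1,\delta_1/2\}$ so small that Assumptions~\ref{a:smooth}--\ref{a:aim} apply on $B_{2\delta_0}$. Lemma~\ref{lem:mom} will decrease it further.

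\begin{proof}[Proof of Lemma~\ref{lem:dec}]
We have $F_\cM(0)=0$. Letting $y\to0$ along curves in $\cM$ in Assumption~\ref{a:smooth} gives $\langle Hv,v\rangle\ge\gamma\|v\|^2$ for all $v$. Hence $A=UH^{-1}U^\top$ is well defined, and
\[
\|A\|_2\le1/\gamma,\qquad AP_0=A,\qquad A\,\nabla_\cM F_\cM(0)\,P_0=P_0.
\]
Taylor's theorem and the bound $\|y-P_0y\|\lesssim\|y\|^2$ from \eqref{eq:geom} now give
\begin{equation}\label{eq:lin}
\|y-AF_\cM(y)\|\lesssim\|y\|^2\qquad\text{for }y\in\cM\cap B_{2\delta_0}.
\end{equation}
Put
\[
\xi_k=-AP_{y_k}\nu_{k+1}\one_{x_k\in B_\delta}\quad(1\le k\le n),\qquad u_k=Ay_k/\eta_k\quad(k_s\le k\le n).
\]
Extend $u$ by $u_k=u_{k_s}$ for $k<k_s$ and $u_{n+1}=u_n$, and define $r_k$ by \eqref{eq:dec}.

Part (a) follows from Assumption~\ref{a:noise}. For (b), Lemma~\ref{lem:mom} gives $\E'\|u_k\|^2\lesssim k^{2\alpha}(k_s/k)^\alpha\le k_sn^\alpha$ when $k_s\le k\le n$, and the remaining $u_k$ repeat these values.

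For (c), consider first the $k_s$ indices with $k<k_s$ or $k=n$. For these, $r_k=x_k-\xi_k$, so $\E\|r_k\|^2\lesssim1$ by Assumption~\ref{a:bdd}. For $k_s\le k<n$, multiply the recursion \eqref{eq:shadow} by $A/\eta_{k+1}$. On $\{\tau>k\}$ this gives
\[
r_k=\big(x_k-AF_\cM(y_k)\big)-Ae_k+(\eta_{k+1}^{-1}-\eta_k^{-1})Ay_k.
\]
By \eqref{eq:lin}, the first term has norm at most $D_k+C\|y_k\|^2\lesssim\rho_k$. Since $\eta_{k+1}^{-1}-\eta_k^{-1}\lesssim k^{\alpha-1}$, Lemmas~\ref{lem:shadow} and~\ref{lem:mom} yield
\[
\E'\|r_k\|^2\lesssim\E[\rho_k^2\one_{\tau>k}]+k^{-2\alpha}+k_s^\alpha k^{\alpha-2}.
\]
The sum over $k$ is $\lesssim k_s$, by Lemma~\ref{lem:mom} and $\frac12<\alpha<1$.

For (d), the vector $\zeta_k=-A\nu^{(1)}_{k+1}$ satisfies $\E_k[\zeta_k\zeta_k^\top]=\Sigma$. When $x_k\in B_\delta$,
\[
\zeta_k-\xi_k=A(P_{y_k}-P_0)\nu_{k+1}+A\nu^{(2)}_{k+1}(x_k),
\qquad\text{so}\qquad\E_k\|\zeta_k-\xi_k\|^2\lesssim\|x_k\|^2.
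\]
In that case \eqref{eq:gram} and (a) give $\|\E_k[\xi_k\xi_k^\top]-\Sigma\|_F\lesssim\|x_k\|$. By Lemma~\ref{lem:mom}, the $k$th term in (d) is therefore $\lesssim(k_s/k)^{\alpha/2}$ for $k\ge k_s$. Each earlier term is $\lesssim1$, because
\[
\gamma^2\|\Sigma\|_F\le\tr S\le2\E_k\|\nu_{k+1}\|^2+C\|x_k\|^2,
\]
and the right side is $\lesssim1$ on the event $\{\|x_k\|^2\le C_{\rm ub}\}$, which has positive probability. Summing proves (d).
\end{proof}

\section{Technical lemmas}\label{app:tech}

In one-step calculations we drop the index $k$, use a prime for the index $k+1$, and write $\eta=\eta_{k+1}$, $\nu=\nu_{k+1}$, and $h=x'-x=-\eta G_\eta(x,\nu)$. If $x\in B_{\delta_0}$, Assumption~\ref{a:step} gives $\|h\|\lesssim\eta(1+\|\nu\|)$.

The first lemma is the shadow recursion of \cite{DDJ2,DDJ}, for which we give a direct proof.

\begin{lemma}\label{lem:shadow}
When $x_k\in B_{\delta_0}$, we have $\|y_{k+1}-y_k\|\lesssim\eta_{k+1}(1+\|\nu_{k+1}\|)$ and
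\begin{equation}\label{eq:shadow}
y_{k+1}=y_k-\eta_{k+1}\big(F_\cM(y_k)+P_{y_k}\nu_{k+1}+e_k\big),
\qquad\E_k\|e_k\|^2\lesssim D_k^2+\eta_{k+1}^2.
\end{equation}
\end{lemma}

\begin{proof}
We claim that
\[
\|y'-y\|\lesssim\|h\|,\qquad\|y'-y-P_yh\|\lesssim\|h\|(\|h\|+D).
\]
If $\|h\|>\delta_1/2$, both bounds follow from $\|y'-y\|\le4\delta_1$. Otherwise $x'\in B_{\delta_1}$, and the first bound is the Lipschitz property of $P_\cM$. In this case $P_y(x-y)=P_{y'}(x'-y')=0$, so
\[
y'-y-P_yh=(I-P_{y'})(y'-y)+(P_{y'}-P_y)(x'-y).
\]
The second bound follows from \eqref{eq:geom} and $\|x'-y\|\le\|h\|+D$. The claim and \eqref{eq:tan} give the recursion with $\|e_k\|\lesssim(1+\|\nu\|)^2(D+\eta)$. Now apply Assumption~\ref{a:noise}.
\end{proof}

\begin{lemma}\label{lem:mom}
For sufficiently small $\delta_0$ and all $\delta\le\delta_0$,
\[
\E[\|x_k\|^2\one_{\tau>k}]\lesssim(k_s/k)^\alpha\quad(k\ge k_s),
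\qquad\sum_{k\ge k_s}\E[\rho_k^2\one_{\tau>k}]\lesssim k_s^\alpha.
\]
\end{lemma}

\begin{proof}
Let $V_k=\|y_k\|^4+D_k^3$ and suppose $x=x_k\in B_\delta$. By \eqref{eq:aim} with $\delta_0$ small, and by \eqref{eq:shadow} with Assumption~\ref{a:smooth},
\[
\E_k\langle x-y,h\rangle\le-\tfrac\mu2\eta D+C\eta^2,\qquad
\E_k\langle y,y'-y\rangle\le-\gamma\eta\|y\|^2+C\eta\|y\|(D+\eta).
\]
For $p\in\{3,4\}$, Taylor's theorem gives
\[
\|a+b\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,b\rangle+12\big(\|a\|^{p-2}\|b\|^2+\|b\|^p\big).
\]
Apply this with $p=3$ to $D'\le\|(x-y)+h\|$, and with $p=4$ to $y'=y+(y'-y)$. Both increments have norm $\lesssim\eta(1+\|\nu\|)$, so
\begin{align*}
\E_k(D')^3&\le D^3-\tfrac32\mu\eta D^2+C(\eta^2D+\eta^3),\\
\E_k\|y'\|^4&\le\|y\|^4-4\gamma\eta\|y\|^4+C(\eta\|y\|^3D+\eta^2\|y\|^2+\eta^4).
\end{align*}
We have $D\le\rho$, $\|y\|^2\le\rho$, and $\|y\|^3D\le2\delta\rho^2$. Adding the two lines, with $2c=\min\{\frac32\mu,4\gamma\}$, we get
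\[
\E_kV'\le V-2c\eta\rho^2+C(\delta\eta\rho^2+\eta^2\rho+\eta^3).
\]
This $C$ does not depend on $\delta$, so we may require $C\delta_0\le c/2$. Young's inequality gives $C\eta^2\rho\le\frac c2\eta\rho^2+\frac{C^2}{2c}\eta^3$. Hence $\E_kV'\le V-c\eta\rho^2+C\eta^3$.

For $k\ge k_s$ put $v_k=\E[V_k\one_{\tau>k}]$. The event $\{\tau>k\}$ belongs to $\cF_k$, contains $\{\tau>k+1\}$, and implies $x_k\in B_\delta$. Therefore
\begin{equation}\label{eq:drift}
v_{k+1}\le v_k-c\,\eta_{k+1}\E[\rho_k^2\one_{\tau>k}]+C\eta_{k+1}^3.
\end{equation}
We derive both claims from this inequality.

The first follows as in Chung's lemma \cite{Ch}. Since $1/k=o(\eta_{k+1})$, there is a constant $k_0$ such that $0\le(1+1/k)^{2\alpha}(1-c\eta_{k+1})\le1-\frac c2\eta_{k+1}$ for $k\ge k_0$. On $\{\tau>k\}$ we have $D_k\le1$ and thus $\rho_k^2\ge V_k$. So for $k\ge\max\{k_s,k_0\}$,
\[
(k+1)^{2\alpha}v_{k+1}\le(1-\tfrac c2\eta_{k+1})k^{2\alpha}v_k+C\eta_{k+1}\le\max\{k^{2\alpha}v_k,\,2C/c\}.
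\]
As $v_k\lesssim1$ for all $k\ge k_s$, induction gives $v_k\lesssim(k_s/k)^{2\alpha}$. The first claim follows by Cauchy--Schwarz, since $\|x_k\|^4\le8V_k$ on $\{\tau>k\}$.

For the second claim, divide \eqref{eq:drift} by $\eta_{k+1}$ and sum by parts:
\begin{align*}
c\sum_{k\ge k_s}\E[\rho_k^2\one_{\tau>k}]
&\le\frac{v_{k_s}}{\eta_{k_s}}+\sum_{k\ge k_s}\Big[(\eta_{k+1}^{-1}-\eta_k^{-1})v_k+C\eta_{k+1}^2\Big]\\
&\lesssim k_s^\alpha+k_s^{2\alpha}\sum_{k\ge k_s}k^{-1-\alpha}+1\lesssim k_s^\alpha.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{th:global}}\label{app:hp}

As in \cite{J}, we use a recursion for exponential moments in the style of \cite{HLPR}. By the standard characterizations of sub-Gaussian variables \cite[Proposition 2.5.2]{Ve}, there is $K=K(\sigma)$ such that, for $\cF_k$-measurable $a$ and $0\le t\le1/K$,
\[
\E_ke^{\langle a,\nu_{k+1}\rangle}\le e^{K\|a\|^2},\qquad\E_ke^{t\|\nu_{k+1}\|^2}\le e^{Kt}.
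\]
Let $Q_k=\|x_k\|^2/\eta_k$. Expand $\|x_{k+1}\|^2$, and use Assumption~\ref{a:global} and $\eta_k/\eta_{k+1}=1+o(\eta_{k+1})$. For all $k$ at least some constant $k_1$, we obtain $\gamma\eta_{k+1}\le1$ and
\[
Q_{k+1}\le(1-\gamma\eta_{k+1})Q_k-2\langle\nu_{k+1},x_k\rangle+C\eta_{k+1}(1+\|\nu_{k+1}\|^2).
\]
Since $\|x_k\|^2\le2\eta_{k+1}Q_k$, Cauchy--Schwarz gives, for a small constant $\lambda>0$,
\begin{align*}
\log\E_ke^{\lambda Q_{k+1}}&\le\lambda(1-\gamma\eta_{k+1})Q_k+8K\lambda^2\|x_k\|^2+C\eta_{k+1}\\
&\le(1-\tfrac\gamma2\eta_{k+1})\lambda Q_k+C\eta_{k+1}.
\end{align*}
By Jensen's inequality, $g_k=\log\E e^{\lambda Q_k}$ satisfies
\[
g_{k+1}\le(1-\tfrac\gamma2\eta_{k+1})g_k+C\eta_{k+1}\le\max\{g_k,2C/\gamma\}.
\]
For $k\le k_1$, the global steplength bound gives $Q_k\lesssim1+\sum_{j\le k_1}\|\nu_j\|^2$, so $g_k\lesssim1$ if $\lambda$ is small enough. Thus
\begin{equation}\label{eq:mgf}
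\sup_{k\ge1}\E\exp(\lambda\|x_k\|^2/\eta_k)\lesssim1.
\end{equation}

Take $\delta=\delta_0$ and $k_s=\lceil(\log n)^2\rceil\le n$. Markov's inequality, a union bound, and $2\alpha>1$ give
\[
\mathbb P(\tau\le n)\lesssim n\exp(-\lambda\delta_0^2k_s^\alpha/\eta_1)\lesssim n^{-4}.
\]
By \eqref{eq:B}, $\|\hat\Sigma_n\|_F\lesssim\sum_{k\le n}\|x_k-\bar x_n\|^2\le\sum_{k\le n}\|x_k\|^2$. Hence $\E\|\hat\Sigma_n-\Sigma\|_F^2\lesssim n^2$ by \eqref{eq:mgf}, and Cauchy--Schwarz gives $\E[\|\hat\Sigma_n-\Sigma\|_F\one_{\tau\le n}]\lesssim n^{-1}$. Adding the bound of Theorem~\ref{th:main} completes the proof.\qed

\section{A concrete example: $C^1$ smoothness is not enough}\label{app:ex}

This example supports Remark~\ref{rem:compare} and is not used in the proofs above. Given $\alpha\in(\frac12,1)$ and $\beta>\frac1{1-\alpha}$, choose $\theta\in(0,1)$ with $2\kappa:=\alpha(1+\theta)<1-1/\beta$. Let $\phi(x)=\frac14|x|^{1+\theta}$ on $[-1,1]$, continued affinely to a $C^1$ function on $\R$. Take
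\[
\cM=\R,\qquad F(x)=x-\phi(x),\qquad G_\eta(x,\nu)=F(x)+\nu,\qquad x_0=0,\qquad\eta_1=\tfrac12,
\]
with independent $\nu_k$ uniform on $\{\pm\frac12\}$. Since $F(x)/x\in[\frac12,\frac32]$, induction gives $|x_k|\le1$. All assumptions of Sections~\ref{sec:main} and~\ref{sec:hp} hold, except that $F$ is only $C^1$. The argument of Appendix~\ref{app:hp} uses smoothness only through Theorem~\ref{th:main}. So \eqref{eq:mgf} holds, and \eqref{eq:orig} for any fixed $\delta>0$ would imply $\E|\hat\Sigma_n-\Sigma|\to0$. We show instead that $\E\hat\Sigma_n\to\infty$.

Suppose a positive sequence satisfies $b_{k+1}=(1-c_k\eta_{k+1})b_k+\eta_{k+1}f_k$ with $c_k\asymp1$ and $f_k\asymp k^{-t}$. Then $b_k\asymp k^{-t}$, because for large $k$ the number $(k+1)^tb_{k+1}$ is a convex combination of $k^tb_k$ and a number $\asymp1$. Applying this to
\[
\E x_{k+1}^2=\E\big(x_k-\eta_{k+1}F(x_k)\big)^2+\tfrac14\eta_{k+1}^2
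\]
gives $\E x_k^2\asymp k^{-\alpha}$. Since $\E x_k^4\lesssim k^{-2\alpha}$ by \eqref{eq:mgf}, H\"older's inequality yields $\E\phi(x_k)\asymp k^{-\kappa}$. A second application, to
\[
\E x_{k+1}=(1-\eta_{k+1})\E x_k+\eta_{k+1}\E\phi(x_k),
\]
gives $\E x_k\asymp k^{-\kappa}$ for $k\ge2$. In particular $\E\bar x_n\lesssim n^{-\kappa}$. Hence there is $\omega\in(0,1)$ such that $\E[x_k-\bar x_n]\ge n^{-\kappa}$ whenever $2\le k\le\omega n$.

For large $n$, the block estimates of Appendix~\ref{app:main} and Cauchy--Schwarz give $L\lesssim n^2/M$ and $\sum_{a_2\le i\le\omega n}l_i^2\gtrsim n^3/M^2$. By Jensen's inequality,
\[
\E\hat\Sigma_n\ge\frac{n^{-2\kappa}}L\sum_{a_2\le i\le\omega n}l_i^2\gtrsim n^{1-1/\beta-2\kappa}\longrightarrow\infty.
\]

\end{document}
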